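\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{trace}}
\newcommand{\bl}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Sp}{\bs{\Sigma}_{\psi}}
\newcommand{\So}{\bs{\Sigma}_{\mathrm{OLS}}}
\newcommand{\omax}{\omega_{\max}}
\newcommand{\omin}{\omega_{\min}}

\begin{document}

\title{\bf A sixth-power law for the asymptotic efficiency of $M$-estimates under heteroscedastic normal errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust $M$-estimates are often preferred to ordinary least squares (OLS) when the error variances in a linear model are unequal and unknown. Bryan, Zhou and Li supported this practice by bounding the generalized variances of the $t$ and Huber estimates by multiples of that of OLS. We determine how far such guarantees can be taken for individual coefficients. We assume independent normal errors whose variances may lie anywhere in an interval, and we compare $M$-estimates with non-random odd scores to OLS by their asymptotic variances. If, over all designs, no coefficient estimate is more than $L$ times as variable as its OLS counterpart, then none is more than $(13L)^6$ times as precise. Unless the ratio of the variances is bounded, the exponent $6$ cannot be lowered, and for convex objectives the sharp exponent is $2$. A blend of the $t$ and Huber scores attains the sixth power, although neither does alone. We also find the sharp first-order trade-off as $L\to1$, and an integral test for how slowly the worst-case loss of a fixed nonlinear score can grow with the largest variance. Finally, the constant of Bryan, Zhou and Li for the $t$ estimate is shown to be exact in the Loewner order, whereas their constant for the Huber estimate can be exceeded there by any factor.
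\end{abstract}

\section{Introduction}\label{sec:intro}

An analyst who replaces least squares by a robust estimate accepts a possible loss of precision in exchange for a possible gain. With identically distributed errors the terms of this exchange are very favorable: the loss can be kept small while the gain is unbounded \citep{hodges1956,chernoff1958,huber1964}. It is tempting to expect the same terms under heteroscedasticity, since normal errors of unequal variance look like a heavy-tailed sample once they are pooled. In a regression, however, the variances may be related to the covariates, and this changes what is possible.

We study the question in the linear model
\begin{equation}\label{eq:model}
\bl{y}=\bl{X}\bs{\beta}+\bs{\varepsilon},\qquad \bs{\varepsilon}\sim N_n(\bl{0},\bs{\Omega}),\qquad \bs{\Omega}=\mathrm{diag}(\omega_1,\dots,\omega_n),
\end{equation}
where $\bl{X}\in\mathbb{R}^{n\times p}$ has rank $p$ and rows $\bl{x}_i^\top$. All that is known of the variances is that they belong to a \textit{range}
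\begin{equation*}
\I=[\omin,\omax]\cap(0,\infty),\qquad 0\le\omin<\omax<\infty .
\end{equation*}
We write $\kappa=\omax/\omin\in(1,\infty]$. An $M$-estimate solves $\sum_i\psi(y_i-\bl{x}_i^\top\bs{\beta})\bl{x}_i=\bl{0}$. With $Z$ standard normal, put
\begin{equation*}
m(\omega)=\E[\psi(\sqrt{\omega}Z)^2],\qquad v(\omega)=\omega^{-1/2}\E[Z\psi(\sqrt{\omega}Z)] .
\end{equation*}
For Lipschitz $\psi$, $v(\omega)=\E[\psi'(\sqrt\omega Z)]$. We call a non-random, odd, measurable function $\psi$ a \textit{score} on $\I$ if $m<\infty$ and $v>0$ on $\I$. A score is \textit{nonlinear} if it does not agree almost everywhere with a linear function. The sandwich covariance matrix of the estimate is
\begin{equation}\label{eq:sandwich}
\Sp=\Big\{\sum_i v(\omega_i)\bl{x}_i\bl{x}_i^\top\Big\}^{-1}\Big\{\sum_i m(\omega_i)\bl{x}_i\bl{x}_i^\top\Big\}\Big\{\sum_i v(\omega_i)\bl{x}_i\bl{x}_i^\top\Big\}^{-1},
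\end{equation}
and $\psi(r)=r$ gives the covariance matrix $\So$ of the ordinary least squares (OLS) estimate. Under the usual regularity conditions, $\Sp$ is the covariance of the limiting distribution of $\sqrt{N}(\hat{\bs{\beta}}-\bs{\beta})$ when \eqref{eq:model} is replicated $N$ times \citep{huber1973,stefanski2002}. All of our results are statements about the matrices \eqref{eq:sandwich}, so those conditions play no further role.

The two quantities of interest are the \textit{worst-case loss} and the \textit{best-case gain},
\begin{equation}\label{eq:LG}
L(\psi,\I)=\sup\frac{\bl{c}^\top\Sp\bl{c}}{\bl{c}^\top\So\bl{c}},\qquad
G(\psi,\I)=\sup\frac{\bl{c}^\top\So\bl{c}}{\bl{c}^\top\Sp\bl{c}} .
\end{equation}
The suprema are over all $n$, $p$, $\bl{X}$, $\bl{c}\neq\bl{0}$ and $\omega_1,\dots,\omega_n\in\I$. Every $\bl{c}^\top\bs{\beta}$ is a coefficient in some parameterization, so these are the extreme variance ratios for a single coefficient. Equivalently, $L$ is the least constant for which $\Sp\preceq L\,\So$ always holds in the Loewner order.

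The closest earlier work is that of \cite{bryan2024}. Following \cite{szroeter1994}, they compared weighted least squares estimates with fixed weights to OLS, and characterized the \textit{subscedastic} weights, whose generalized variance never exceeds that of OLS. They observed that the working variances $1/v(\omega_i)$ implicit in the $t$ estimate \citep{lange1989} and in the Huber estimate are subscedastic. For these two estimates they deduced that
\begin{equation}\label{eq:bzl}
|\Sp|\le C(\omax)^p\,|\So|,\qquad\text{where}\quad C(\omega)=\frac{m(\omega)}{\omega\, v(\omega)^2},
\end{equation}
and they stated an analogous bound for the trace. Here $C(\omega)$ is the inefficiency of the estimate when all variances equal $\omega$. For the Huber score $C$ is bounded. Hence, with a single regressor, \eqref{eq:bzl} shows that a bounded loss is still compatible with an unbounded gain.

Other comparisons with OLS have different aims. \cite{bloomfield1975} bound its inefficiency relative to the optimally weighted estimate, and \cite{wiens2025} shows that it is minimax among generalized least squares estimates over certain classes of covariance matrices. \cite{feng2024} find the best convex $M$-estimate for identically distributed errors. Building on \cite{compton2024}, \cite{compton2026} obtain nearly optimal finite-sample rates for regression with unknown variances, and exhibit a regime in which convex $M$-estimates fail. Their covariates are independent of the errors, which excludes the designs responsible for the losses studied here. We know of no earlier bound relating the two quantities in \eqref{eq:LG}.

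In this article, we show that once two regressors are allowed, every gain has a price that no choice of score can avoid. Our main result is the inequality $G\le(13L)^6$, together with scores that attain it up to a constant factor whenever $\kappa$ is large enough. For non-decreasing scores, which correspond to convex objectives, the sharp exponent is $2$. The proofs rest on a necessary and sufficient condition for $L\le\ell$, which also decides whether \eqref{eq:bzl} can be strengthened to the Loewner order. It can for the $t$ estimate, and it cannot for the Huber estimate.

In Section \ref{sec:loss} we characterize the worst-case loss. In Section \ref{sec:trade} we find the order of the largest gain available at a given loss, its first-order behavior near OLS, and the growth rates of the loss that a fixed score can achieve. Section \ref{sec:robust} treats the $t$ and Huber estimates, and Section \ref{sec:disc} discusses the scope of the results. Proofs are in Appendix \ref{asec:proofs}. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

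\section{Properties of the worst-case loss}\label{sec:loss}

A straight-line regression shows why a second regressor matters. Suppose that the covariate takes the values $-1$, $0$ and $1$, with equally many observations at the two ends. The OLS slope ignores the center points, however noisy they are. If the two ends have different variances, a nonlinear score will generally weight them differently, and the center points then enter its estimate of the slope.

\begin{proposition}\label{prop:line}
In this design, let the variances at $-1$, $1$ and $0$ be $\omega_1$, $\omega_2$ and $\omega_3$, respectively, and write $v_j=v(\omega_j)$. The supremum, over the proportion of center points, of the ratio of the slope entry of $\Sp$ to that of $\So$ is at least
\begin{equation}\label{eq:line}
\frac{(v_1-v_2)^2}{4v_1v_2(v_1+v_2)(\omega_1+\omega_2)}\cdot\frac{m(\omega_3)}{v(\omega_3)} .
\end{equation}
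\end{proposition}

For least absolute deviations with $\omega_1=1$ and $\omega_2=9$, the bound \eqref{eq:line} equals $\pi\sqrt{\omega_3}/80$. It is unbounded in $\omega_3$, although $C(\omega)=\pi/2$ for all $\omega$.

To treat general designs, define
\begin{equation*}
g(\omega)=1/v(\omega),\qquad w(\omega)=m(\omega)/v(\omega)^2=\omega\, C(\omega).
\end{equation*}
Then $\Sp$ is the covariance matrix of a weighted least squares estimate that uses working variances $g(\omega_i)$ when the true variances are $w(\omega_i)$. This way of reading \eqref{eq:sandwich} is taken from \cite{bryan2024}. Given $\bs{\Omega}$, call a pair $\bl{a},\bl{b}\in\mathbb{R}^n$ \textit{compatible} if
\begin{equation}\label{eq:compat}
\sum_i a_i(a_i-b_i)=0,\qquad \sum_i g(\omega_i)\,b_i(a_i-b_i)=0 .
\end{equation}
These two equations carry all the information about the design that we need.

\begin{proposition}\label{prop:pairs}
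Fix $\bs{\Omega}$. For every $\bl{X}$ and $\bl{c}\ne\bl{0}$ there is a compatible pair such that
\begin{equation}\label{eq:pairs}
\bl{c}^\top\So\bl{c}=\sum_i\omega_ia_i^2,\qquad \bl{c}^\top\Sp\bl{c}=\sum_i w(\omega_i)b_i^2 .
\end{equation}
Conversely, every compatible pair other than $(\bl{0},\bl{0})$ satisfies \eqref{eq:pairs} for some $\bl{c}\ne\bl{0}$ and some $\bl{X}$ with at most two columns.
\end{proposition}

In particular, the suprema in \eqref{eq:LG} do not change if we require $p\le2$. Attaching a multiplier to each equation in \eqref{eq:compat} gives the following criterion.

\begin{theorem}\label{thm:dual}
Let $\psi$ be a nonlinear score on $\I$ and let $\ell\ge1$. Then $L(\psi,\I)\le\ell$ if and only if there are $t>0$ and $s\in\mathbb{R}$ such that, for all $\omega\in\I$,
\begin{equation}\label{eq:dual}
\{tg(\omega)-s-\ell\omega\}^2\le\{\ell\omega-w(\omega)\}(\ell\omega+2s)
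\end{equation}
and both factors on the right are non-negative.
\end{theorem}

Thus the working variances must be close to an affine function of the true variances, with a tolerance that shrinks as $C(\omega)$ approaches $\ell$. The multipliers can be eliminated at the cost of a constant factor.

\begin{corollary}\label{cor:AD}
For a nonlinear score on $\I$, define
\begin{equation*}
\bar C=\sup_{\omega\in\I}C(\omega),\qquad A=\sup_{\omega\in\I}\frac{m(\omega)}{v(\omega)},\qquad D=\inf_{\mu\ge0}\,\sup_{\omega\in\I}\frac{\{g(\omega)-\mu\}^2}{\omega\, g(\omega)} .
\end{equation*}
Then $\max(\bar C,AD/4)\le L(\psi,\I)\le(\sqrt{\bar C}+\sqrt{AD})^2$.
\end{corollary}

The term $\bar C$ is the kind of cost recorded by \eqref{eq:bzl}, while $AD$ is the cost seen in Proposition \ref{prop:line}. The second cost is not an effect of high leverage. Replacing a row $\bl{x}_i$ by $k$ copies of $\bl{x}_i/\sqrt{k}$, each with variance $\omega_i$, changes neither covariance matrix. After zero rows are deleted, the leverages of any design can in this way be made as small and as nearly equal as we like.

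\section{The trade-off between gain and loss}\label{sec:trade}

Both $L$ and $G$ are unchanged when $\psi$ is multiplied by a positive constant, and when $\psi(r)$ and $\I$ are replaced by $\psi(r/\sqrt{\lambda})$ and $\lambda\I$. Hence the largest gain available at loss $\ell$,
\begin{equation*}
\Gamma_\kappa(\ell)=\sup\{G(\psi,\I):\psi\text{ is a score on }\I,\ L(\psi,\I)\le\ell\},
\end{equation*}
depends on $\I$ only through $\kappa$. The score here may be chosen with knowledge of $\I$ and $\ell$. Let $\Gamma^{\mathrm{cvx}}_\kappa(\ell)$ be the same supremum over non-decreasing scores.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ such that, for all $\kappa\in(1,\infty]$ and $\ell\ge1$,
\begin{align*}
c_0\min(\kappa,\ell^6)&\le\Gamma_\kappa(\ell)\le\min\{\kappa,(13\ell)^6\},\\
c_0\min(\kappa,\ell^2)&\le\Gamma^{\mathrm{cvx}}_\kappa(\ell)\le\min\{\kappa,(33\ell)^2\}.
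\end{align*}
\end{theorem}

Read as a lower bound, the theorem says that every score has $L\ge G^{1/6}/13$, and every non-decreasing score has $L\ge G^{1/2}/33$. The matching examples are given in Section \ref{sec:robust}. They realize their gain in a very simple problem, a location model with two equally frequent variances.

Theorem \ref{thm:main} says little about estimates that are required to stay within a few percent of OLS. In that regime the leading constant can be found.

\begin{theorem}\label{thm:local}
Fix $\kappa\in(1,\infty]$. As $\ell\downarrow1$,
\begin{equation*}
\Gamma_\kappa(\ell)=1+(1-\kappa^{-1/2})^2\sqrt{6(\ell-1)}+o(\sqrt{\ell-1}).
\end{equation*}
The expansion is attained by the $t$ scores $r/(\nu\omega_0+r^2)$, with degrees of freedom $\nu$ and scale $\omega_0$ chosen so that $C(\omax)=\ell$.
\end{theorem}

A small loss therefore buys a gain of larger order, and to first order no score makes better use of it than the $t$ score.

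Next, suppose that the score is held fixed while the largest variance grows. For a function $\psi$ that is a score on $[1,S^2]$ for every $S>1$, write $L_\psi(S)=L(\psi,[1,S^2])$. The growth rates that can be achieved are described by an integral test.

\begin{theorem}\label{thm:test}
Let $\ell:[1,\infty)\to[1,\infty)$ be non-decreasing. There is a nonlinear score with $L_\psi(S)=O(\ell(S))$ as $S\to\infty$ if and only if
\begin{equation}\label{eq:test}
\int_1^\infty\frac{dS}{\ell(S)^2}<\infty .
\end{equation}
When \eqref{eq:test} holds, the score can be taken to be bounded and Lipschitz. Condition \eqref{eq:test} remains necessary if the loss is computed only for the slope in the designs of Proposition \ref{prop:line}. In particular, $L_\psi(S)/\sqrt{S}\to\infty$ for every nonlinear score.
\end{theorem}

So OLS is the only $M$-estimate with a fixed score whose loss stays bounded as the variances spread out. In terms of $\kappa=S^2$, a fixed nonlinear score can have loss $O\{\kappa^{1/4}(\log\kappa)^{a}\}$ exactly when $a>1/2$.

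\section{The $t$ and Huber estimates}\label{sec:robust}

After a change of units, the $t$ and Huber scores with any fixed tuning parameters become
\begin{equation*}
\psi_T(r)=\frac{r}{1+r^2},\qquad \psi_H(r)=\max\{-1,\min(r,1)\}.
\end{equation*}
Variances are then measured in units of $\nu\omega_0$ for the former and of the squared threshold for the latter. For the $t$ estimate, \eqref{eq:bzl} extends to the Loewner order with no change in the constant.

\begin{theorem}\label{thm:t}
For every range $\I$, $L(\psi_T,\I)=C(\omax)$. That is,
\begin{equation*}
\bs{\Sigma}_{\psi_T}\preceq C(\omax)\,\So
\end{equation*}
for all designs and all variances in $\I$, with equality when $\bs{\Omega}=\omax\bl{I}_n$.
\end{theorem}

Homoscedasticity at the largest variance is thus least favorable for the $t$ estimate, for every coefficient of every design. For example, if no variance exceeds $\nu\omega_0$, then no asymptotic variance exceeds $C(1)\approx1.313$ times its OLS counterpart. The Huber estimate behaves differently.

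\begin{corollary}\label{cor:huber}
For $\psi_H$, the function $C$ is bounded on $(0,\infty)$. Nevertheless, for every $K$ there are $\bs{\Omega}$ and a design with $p=2$ such that $\tr(\bs{\Sigma}_{\psi_H})>K\,\tr(\So)$.
\end{corollary}

Hence the Huber constant in \eqref{eq:bzl} does not carry over to the Loewner order, and the trace inequality in Corollary 5 of \cite{bryan2024} does not hold for arbitrary designs. Their proof of the underlying trace comparison treats designs with orthonormal columns. This suffices for a ratio of determinants, but a ratio of traces changes under reparameterization. Their determinant bounds are unaffected.

The next result places both estimates relative to Theorem \ref{thm:main}, and shows that a combination of the two improves on each.

\begin{proposition}\label{prop:orders}
Let $S\ge1$ and $\I=(0,S^2]$. The loss and gain of $\psi_H$, $\psi_T$ and $\psi_T+S^{-1/2}\psi_H$ are within absolute constant factors of the entries in Table \ref{tab:orders}.
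\end{proposition}

\begin{table}[ht]\centering
\begin{tabular}{@{}lccc@{}}\toprule
Score & Loss $L$ & Gain $G$ & Relation\\\midrule
$\psi_H$ & $S$ & $S^2$ & $G\asymp L^2$\\
$\psi_T$ & $S$ & $S^3$ & $G\asymp L^3$\\
$\psi_T+S^{-1/2}\psi_H$ & $S^{1/2}$ & $S^3$ & $G\asymp L^6$\\\bottomrule
\end{tabular}
\caption{Orders of the loss and gain when the error standard deviations range over $(0,S]$.}
\label{tab:orders}
\end{table}

The Huber estimate has the optimal order among convex $M$-estimates. The $t$ estimate, though optimal near OLS, does not have the optimal order for large $S$, because its score returns to zero too quickly. Adding a small multiple of the Huber score preserves the order of its gain and reduces its loss from order $S$ to order $\sqrt{S}$.

\section{Discussion}\label{sec:disc}

The generalized variance can conceal a large loss on one coefficient. Judged by the constants in \eqref{eq:bzl}, the Huber estimate appears much safer than the $t$ estimate under strong heteroscedasticity, since its constant is bounded and that of the $t$ estimate is not. Judged coefficient by coefficient, their worst cases are of the same order, and the $t$ estimate offers the larger gain. The constants in Theorem \ref{thm:main} have not been optimized, and the factor in \eqref{eq:line} can be small. These two results therefore describe strong heteroscedasticity, while Theorems \ref{thm:dual} and \ref{thm:t} are exact for every range.

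Our results concern asymptotic variances and a single non-random score applied to every residual. We have not analyzed finite samples or estimated tuning parameters. The lower bounds also do not apply to procedures that choose their weights for a given target by minimizing an estimate of its variance, which can be asymptotically no worse than OLS \citep{diciccio2019,chaudhuri2019}. Within the present framework, it remains open whether $\Gamma_\infty(\ell)/\ell^6$ has a limit, and which scores are exactly optimal at intermediate values of $\ell$.

\appendix

\section{Proofs}\label{asec:proofs}

Throughout, $\phi$ is the standard normal density, $g_i=g(\omega_i)$ and $w_i=w(\omega_i)$. For a compatible pair we put $\bl{d}=\bl{a}-\bl{b}$, so that \eqref{eq:compat} reads $\sum_i a_id_i=\sum_i g_ib_id_i=0$. We omit the argument $\omega$ when it is clear.

\subsection{Proof of Proposition \ref{prop:line}}

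\begin{proof}
Replication divides both covariance matrices by the same number. We may therefore compute with one observation at each end and a positive rational number $N$ of center points. The OLS slope has variance $(\omega_1+\omega_2)/4$. The matrix inverted in \eqref{eq:sandwich} is
\begin{equation*}
\bl{V}=\begin{pmatrix}v_1+v_2+Nv_3&v_2-v_1\\ v_2-v_1&v_1+v_2\end{pmatrix},\qquad |\bl{V}|=4v_1v_2+Nv_3(v_1+v_2).
\end{equation*}
The slope entry of $\Sp$ is a sum of non-negative contributions from the three design points. The contribution of the center is $Nm(\omega_3)(v_1-v_2)^2/|\bl{V}|^2$. Letting $N$ tend to $4v_1v_2/\{v_3(v_1+v_2)\}$, so that $|\bl V|\to 8v_1v_2$, gives \eqref{eq:line}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pairs}}

\begin{proof}
Let $\tilde{\bs{\Omega}}=\mathrm{diag}(g_1,\dots,g_n)$. Given $\bl{X}$ and $\bl{c}$, set
\begin{equation}\label{eq:ab}
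\bl{a}=\bl{X}(\bl{X}^\top\bl{X})^{-1}\bl{c},\qquad
\bl{b}=\tilde{\bs{\Omega}}^{-1}\bl{X}(\bl{X}^\top\tilde{\bs{\Omega}}^{-1}\bl{X})^{-1}\bl{c}.
\end{equation}
Then \eqref{eq:pairs} follows from \eqref{eq:sandwich}. Both $\bl{a}$ and $\tilde{\bs{\Omega}}\bl{b}$ lie in the column space of $\bl{X}$, and $\bl{X}^\top(\bl{a}-\bl{b})=\bl{0}$. This gives \eqref{eq:compat}.

Conversely, given a non-zero compatible pair, let the columns of $\bl{X}$ be a basis for the span of $\bl{a}$ and $\tilde{\bs{\Omega}}\bl{b}$. By \eqref{eq:compat}, $\bl{X}^\top\bl{a}=\bl{X}^\top\bl{b}$; call this vector $\bl{c}$. Write $\bl{a}=\bl{X}\bl{u}$ and $\tilde{\bs{\Omega}}\bl{b}=\bl{X}\bl{u}'$. Then $\bl{X}^\top\bl{X}\bl{u}=\bl{c}=\bl{X}^\top\tilde{\bs{\Omega}}^{-1}\bl{X}\bl{u}'$, so \eqref{eq:ab} holds. Since the pair is non-zero, $\bl{c}\ne\bl{0}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dual}}

We first collect the facts about $m$ and $v$ that follow from normality.

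\begin{lemma}\label{lem:basic}
Let $\psi$ be a score on $\I$.
\begin{enumerate}
\item $w(\omega)\ge\omega$ on $\I$.
\item $\sqrt{\omega}\,m(\omega)$ is non-decreasing. If $\psi$ is non-decreasing, then so is $m$.
\item If $\omax=1$, there are real numbers $\theta_j$ such that
\begin{equation}\label{eq:hermite}
v(\omega)=\sum_{j\ge0}\theta_j(\omega-1)^j\quad(0<\omega\le1),\qquad m(1)=\sum_{j\ge0}\frac{(2j)!!}{(2j+1)!!}\,\theta_j^2 .
\end{equation}
\item If $\psi$ is nonlinear, then $g$ is not constant on any non-degenerate subinterval of $\I$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives $\omega v^2\le m$, which is the first claim. For the second, $\sqrt{\omega}\,m(\omega)=\int\psi(r)^2\phi(r/\sqrt{\omega})\,dr$, and the integrand is non-decreasing in $\omega$. If $\psi$ is odd and non-decreasing, then $\psi(\sqrt{\omega}Z)^2$ is itself non-decreasing in $\omega$.

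For the third claim, expand $\psi=\sum_j\gamma_j\mathrm{He}_{2j+1}$ in $L^2(\phi)$, where $\mathrm{He}_k$ are the Hermite polynomials with $\E[\mathrm{He}_k(Z)^2]=k!$. For $\omega\le1$ the two inequalities just proved give $v(\omega)^2\le\omega^{-3/2}m(1)$, for any $\psi\in L^2(\phi)$. So $\psi\mapsto v(\omega)$ is a continuous linear functional on $L^2(\phi)$. The generating function identity $\E[e^{u\sqrt{\omega}Z-u^2/2}]=e^{u^2(\omega-1)/2}$ shows that $\E[\mathrm{He}_{2j}(\sqrt{\omega}Z)]=(2j-1)!!\,(\omega-1)^j$. Since $\mathrm{He}_{2j+1}'=(2j+1)\mathrm{He}_{2j}$, integration by parts shows that the functional takes the value $(2j+1)!!\,(\omega-1)^j$ at $\mathrm{He}_{2j+1}$. Thus \eqref{eq:hermite} holds with $\theta_j=(2j+1)!!\,\gamma_j$.

For the last claim, rescale so that $\omax=1$. By \eqref{eq:hermite}, $\theta_j^2\le(2j+1)m(1)$, so the power series has radius of convergence at least $1$. If $v$ is constant on a subinterval, then $\theta_j=0$ for all $j\ge1$, and $\psi$ is linear almost everywhere.
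\end{proof}

The proof of the theorem uses the separation argument familiar from the S-lemma; see \cite{polik2007}.

\begin{proof}[Proof of Theorem \ref{thm:dual}]
For scalars $a$, $b$ and $d=a-b$, define
\begin{align}
Q_\omega(a,b)&=\ell\omega a^2-wb^2+2(a-b)(sa-tgb)\label{eq:Q1}\\
&=(\ell\omega+2s)d^2-2(tg-s-\ell\omega)\,bd+(\ell\omega-w)b^2.\nonumber
\end{align}
By the second line, the conditions in the theorem say exactly that the quadratic form $Q_\omega$ is non-negative for every $\omega\in\I$.

Suppose that they hold. For a compatible pair, \eqref{eq:compat} gives
\begin{equation*}
\ell\sum_i\omega_ia_i^2-\sum_iw_ib_i^2=\sum_iQ_{\omega_i}(a_i,b_i)\ge0,
\end{equation*}
so $L\le\ell$ by Proposition \ref{prop:pairs}.

Conversely, suppose that $L\le\ell$. Let $\mathcal{Q}\subset\mathbb{R}^3$ be the set of finite sums of vectors
\begin{equation*}
\big(a(a-b),\ g(\omega)b(b-a),\ \ell\omega a^2-w(\omega)b^2\big),\qquad a,b\in\mathbb{R},\ \omega\in\I .
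\end{equation*}
This is a convex cone. By Proposition \ref{prop:pairs} it does not meet the ray $\{(0,0,z):z<0\}$. Separating these two convex cones gives a non-zero $\bs{\lambda}\in\mathbb{R}^3$ with $\lambda_3\ge0$ and $\bs{\lambda}^\top\bl{q}\ge0$ for all $\bl{q}\in\mathcal{Q}$.

If $\lambda_3=0$, then taking $b=1$ gives $(a-1)\{\lambda_1a-\lambda_2g(\omega)\}\ge0$ for all $a$ and all $\omega\in\I$. Letting $a\to1$ from each side yields $\lambda_1=\lambda_2g(\omega)$ on $\I$. By Lemma \ref{lem:basic}, $g$ is not constant, so $\bs{\lambda}=\bl{0}$, a contradiction. We may therefore scale $\bs{\lambda}$ to have the form $(2s,2t,1)$, and then $Q_\omega\ge0$ for all $\omega\in\I$. Finally, $Q_\omega(0,1)=2tg-w\ge0$ implies $t>0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:AD}}

\begin{proof}
Taking $\bs{\Omega}=\omega\bl{I}_n$ shows that $L\ge\bar C\ge 1$. Suppose that $L\le\ell<\infty$, and take $s,t$ from Theorem \ref{thm:dual}. By \eqref{eq:Q1}, the matrix
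\begin{equation*}
\begin{pmatrix}\ell\omega+2s&-(s+tg)\\-(s+tg)&2tg-w\end{pmatrix}
\end{equation*}
is positive semidefinite. Hence $w\le2tg$ and $(s+tg)^2\le2tg(\ell\omega+2s)$, that is,
\begin{equation}\label{eq:weak}
w\le2tg,\qquad (tg-s)^2\le2\ell\omega\, tg\qquad\text{on }\I .
\end{equation}
If $s<0$, these inequalities remain true with $s$ replaced by $0$, so in \eqref{eq:weak} we may assume $s\ge0$. Since $m/v=w/g$, they give $A\le2t$ and, with $\mu=s/t$, $D\le2\ell/t$. Thus $AD\le4\ell$.

For the upper bound, take a compatible pair and any $\mu\ge0$. By \eqref{eq:compat}, $\sum_ig_id_i^2=\sum_i(g_i-\mu)a_id_i$. The Cauchy--Schwarz inequality then gives $\sum_ig_id_i^2\le\sum_i(g_i-\mu)^2a_i^2/g_i$. Optimizing over $\mu$, we obtain
\begin{equation*}
\sum_iw_id_i^2\le A\sum_ig_id_i^2\le AD\sum_i\omega_ia_i^2 .
\end{equation*}
Also $\sum_iw_ia_i^2\le\bar C\sum_i\omega_ia_i^2$. The triangle inequality applied to $\bl{b}=\bl{a}-\bl{d}$ completes the proof.
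\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We need one lemma that bounds the gain of an arbitrary score, and one that evaluates the examples.

\begin{lemma}\label{lem:gain}
Let $\psi$ be a score on $\I$, let $\mu>0$, and put $M=\omax\sup_{\I}\,(g/\mu-1)^2/w$. Then $G\le\kappa$ and
\begin{equation*}
G\le1+2(1-\kappa^{-1/2})\sqrt{M}+M\le(1+\sqrt{M})^2 .
\end{equation*}
\end{lemma}

\begin{proof}
Rescale so that $\omax=1$, and put $\tau=\kappa^{-1/2}$. Take a compatible pair with $\sum_iw_ib_i^2=1$, so that $\sum_i\omega_ib_i^2\le1$. Since $\bl{a}$ is orthogonal to $\bl{d}$, we have $\sum_i\omega_ia_i^2\le\|\bl{a}\|^2\le\|\bl{b}\|^2\le\kappa$. Next, \eqref{eq:compat} gives
\begin{equation*}
\|\bl{d}\|^2=-\sum_ib_id_i=\sum_i(g_i/\mu-1)b_id_i\le\sqrt{M}\,\|\bl{d}\|,
\end{equation*}
so $\|\bl{d}\|\le\sqrt{M}$. On $\I$ we have $\tau\le\sqrt\omega\le1$, and therefore
\begin{equation}\label{eq:tau}
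|\omega-\tau|\le(1-\tau)\sqrt{\omega}.
\end{equation}
Using $\sum_ib_id_i=-\|\bl{d}\|^2$ once more,
\begin{align*}
\sum_i\omega_ia_i^2&=\sum_i\omega_ib_i^2+2\sum_i(\omega_i-\tau)b_id_i+\sum_i(\omega_i-2\tau)d_i^2\\
&\le1+2(1-\tau)\sqrt{M}+M .
\end{align*}
The lemma follows from Proposition \ref{prop:pairs}.
\end{proof}

\begin{lemma}\label{lem:examples}
Suppose that $\omin\le1\le\omax=S^2$. Let $q:[0,\infty)\to[0,1]$ be non-increasing and constant on $[0,1]$, and define
\begin{equation*}
\psi_q(r)=\psi_T(r)+q(|r|)\psi_H(r),\qquad J(S)=1+\int_0^Sq(r)^2\,dr .
\end{equation*}
Then
\begin{align*}
L(\psi_q,\I)&\lesssim\frac{J(S)}{S^{-1}+q(S)},& G(\psi_q,\I)&\gtrsim\min\{\kappa,S^3/J(S)\},\\
L(\psi_H,\I)&\lesssim S,& G(\psi_H,\I)&\gtrsim\min(\kappa,S^2).
\end{align*}
Moreover, $C\lesssim1$ on $(0,\infty)$ for $\psi_H$.
\end{lemma}

\begin{proof}
Let $\psi$ be $\psi_q$ or $\psi_H$, and let $\gamma=\psi'(0)\in[1,2]$. For $r\ge0$,
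\begin{equation*}
\psi_T(r)\le\psi(r)\le\gamma r,\qquad \gamma r-\psi(r)\le2r^3 .
\end{equation*}
It follows that $m\le4\omega$ and $0\le\gamma-v\le6\omega$. Jensen's inequality under the density $z^2\phi(z)$ gives $v\ge\E[Z^2/(1+\omega Z^2)]\ge1/(1+3\omega)$. Hence
\begin{equation}\label{eq:gbounds}
1/\gamma\le g\le1+3\omega,\qquad g-1/\gamma\le g\min(6\omega,1).
\end{equation}
Taking $\mu=1/\gamma$ in the definition of $D$,
\begin{equation*}
D\le\sup_{\omega>0}\frac{g-1/\gamma}{\omega}\le\sup_{\omega>0}\,(1+3\omega)\min(6,1/\omega)=9 .
\end{equation*}
For $\omega\le1$ we have $g\le4$, so $m/v\le16$ and $C\le64$. For $\omega\ge1$ we have $C=(m/v)(g/\omega)\le4m/v$. Corollary \ref{cor:AD} therefore gives
\begin{equation}\label{eq:Lup}
L\lesssim1+\sup_{1\le\sigma\le S}\frac{m(\sigma^2)}{v(\sigma^2)} .
\end{equation}

Let $\sigma\ge1$. On $[\sigma/2,\sigma]$ we have $\psi_T\ge1/(4\sigma)$, $\psi_H\ge1/2$ and $q\ge q(\sigma)$. We bound $v(\sigma^2)$ from below by restricting its defining expectation to $1/2\le|Z|\le1$. To bound $m(\sigma^2)$ from above, note that the density of $\sigma|Z|$ is at most $1/\sigma$, that $\psi_T$ is square integrable, and that $q(r)^2\le\sigma^{-1}\int_0^\sigma q^2$ for $r\ge\sigma$. The results are
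\begin{equation}\label{eq:mv}
\begin{aligned}
\psi_q:&\quad m(\sigma^2)\lesssim J(\sigma)/\sigma,&\quad v(\sigma^2)&\gtrsim\{\sigma^{-1}+q(\sigma)\}/\sigma,\\
\psi_H:&\quad m(\sigma^2)\le1,&\quad v(\sigma^2)&\gtrsim1/\sigma .
\end{aligned}
\end{equation}
The function $J(\sigma)/\{\sigma^{-1}+q(\sigma)\}$ is non-decreasing and at least $1/2$. So \eqref{eq:Lup} and \eqref{eq:mv} give both bounds on $L$. The second line of \eqref{eq:mv}, together with $C\le64$ for $\omega\le1$, shows that $C\lesssim1$ for $\psi_H$.

For the gain, consider the location model with one observation of variance $\omega_1\le1$ and one of variance $S^2$. The OLS variance is at least $S^2/4$, while
\begin{equation*}
\Sp=\frac{m(\omega_1)+m(S^2)}{\{v(\omega_1)+v(S^2)\}^2}\le16\{4\omega_1+m(S^2)\}.
\end{equation*}
Take $\omega_1=\omin$, or let $\omega_1\to0$ if $\omin=0$. This gives $G\gtrsim\min\{\kappa,S^2/m(S^2)\}$, and \eqref{eq:mv} completes the proof.
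\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{Upper bounds.} Lemma \ref{lem:gain} gives $G\le\kappa$, and linear scores have $G=1$. Let $\psi$ be a nonlinear score with $L\le\ell$, and rescale so that $\omax=1$. Put $\alpha=1/2$ for the first claim and $\alpha=0$ for the second. In either case $\omega^\alpha m(\omega)$ is non-decreasing, by Lemma \ref{lem:basic}. Put
\begin{equation*}
R=(8\ell)^{2(1+\alpha)/(1-\alpha)},
\end{equation*}
which is $(8\ell)^6$ or $(8\ell)^2$. It is enough to prove $\sqrt{G}\le1+4\sqrt{R}$, since $1+2048\ell^3\le(13\ell)^3$ and $1+32\ell\le33\ell$.

Replacing $\psi$ by $\psi/t$ multiplies $g$ by $t$ and leaves $w$ unchanged. We may therefore assume that \eqref{eq:weak} holds with $t=1$ and $s\ge0$. Its first inequality gives $m(1)=w(1)/g(1)^2\le4/w(1)\le4$. Thus $m\le4\omega^{-\alpha}$ and $g^2=w/m\ge\omega^{1+\alpha}/4$. Its second inequality gives $g^2\le2(s+\ell\omega)g$. Together,
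\begin{equation}\label{eq:squeeze}
\tfrac12\,\omega^{(1+\alpha)/2}\le g(\omega)\le2(s+\ell\omega)\qquad\text{on }\I .
\end{equation}
Put $\omega_*=s/\ell$. For $\omega\ge\omega_*$ the right side of \eqref{eq:squeeze} is at most $4\ell\omega$, so $\omega^{-(1-\alpha)/2}\le8\ell$. Hence
\begin{equation}\label{eq:floor}
\omega^{-1}\le\omega^{-(1+\alpha)}\le R\qquad\text{for all }\omega\in\I\text{ with }\omega\ge\omega_* .
\end{equation}
If $\omega_*\le\omin$, then \eqref{eq:floor} holds throughout $\I$, and $G\le\kappa\le R$.

Suppose now that $\omega_*>\omin$, so that $s>0$. We apply Lemma \ref{lem:gain} with $\mu=s$, and it remains to show that $M\le16R$. For $\omega\le\omega_*$, \eqref{eq:squeeze} gives $g\le4s$. By \eqref{eq:weak} and $w\ge\omega$,
\begin{equation}\label{eq:small}
\frac{(g/s-1)^2}{w}\le\frac{2\ell g}{s^2}\le\frac{8}{\omega_*}\qquad(\omega\in\I,\ \omega\le\omega_*).
\end{equation}
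If $\omega_*\ge1$, this shows that $M\le8$. Otherwise $\omega_*\in\I$, and by \eqref{eq:floor} the right side of \eqref{eq:small} is at most $8R$. For $\omega_*\le\omega\le1$, we use $g(\omega_*)\le4s$ and \eqref{eq:floor} to get
\begin{equation*}
m(\omega)\ge\omega^\alpha m(\omega)\ge\omega_*^\alpha m(\omega_*)\ge\frac{\omega_*^{1+\alpha}}{g(\omega_*)^2}\ge\frac{1}{16s^2R}.
\end{equation*}
For such $\omega$, since $(g/s-1)^2\le\max(1,g^2/s^2)$ and $g^2/w=1/m$,
\begin{equation*}
\frac{(g/s-1)^2}{w}\le\max\Big(\frac1\omega,\frac1{s^2m}\Big)\le16R .
\end{equation*}
So $M\le16R$ in all cases.

\textit{Lower bounds.} In Lemma \ref{lem:examples} take $q\equiv S^{-1/2}$, so that $J(S)=2$. For an absolute constant $K\geq 1$, the score $\psi_T+S^{-1/2}\psi_H$ then has $L\le KS^{1/2}$ and $G\gtrsim\min(\kappa,S^3)$. If $\ell\le K$, the OLS score shows that $\Gamma_\kappa(\ell)\ge1\ge(\ell/K)^6$. If $\ell>K$, choose $S^2=\min\{\kappa,(\ell/K)^4\}$, and take the range with $\omax=S^2$ and $\omin=S^2/\kappa\le1$. Then $L\le\ell$ and $G\gtrsim\min\{\kappa,(\ell/K)^6\}$.

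For non-decreasing scores, use $\psi_H$, for which $L\le KS$ and $G\gtrsim\min(\kappa,S^2)$ after enlarging $K$ if necessary. The same argument applies with $S^2=\min\{\kappa,(\ell/K)^2\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}

\begin{proof}
Write $\ell=1+\eta^2$ and $\tau=\kappa^{-1/2}$.

\textit{Upper bound.} Take $\omax=1$. Consider any sequence $\eta\to0$ with $0<\eta\le1$, and nonlinear scores with $L\le1+\eta^2$, normalized so that $v(1)=1$. It suffices to show that $G\le1+\sqrt6(1-\tau)^2\eta+o(\eta)$ along a subsequence.

In \eqref{eq:hermite} we have $\theta_0=1$ and $m(1)=C(1)\le1+\eta^2$. Hence $|\theta_1|\le\sqrt{3/2}\,\eta$, and $|\theta_j|\le\sqrt{2j+1}\,\eta$ for all $j\ge1$. Pass to a subsequence along which $\theta_j/\eta\to\vartheta_j$ for every $j\ge1$. Since $1-g=(v-1)/v$, dominated convergence gives
\begin{equation}\label{eq:limit}
\frac{1-g(\omega)}{\eta}\longrightarrow u(\omega):=\sum_{j\ge1}\vartheta_j(\omega-1)^j\qquad\text{for each }\omega\in\I .
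\end{equation}

Take $s,t$ from Theorem \ref{thm:dual}, and put $e(\omega)=tg(\omega)-s-\ell\omega$ and $y=\ell+2s\ge0$. From $w(1)\le2tg(1)$ we get $t\ge1/2$. Since $\ell\omega-w\le\eta^2\omega$, \eqref{eq:dual} gives $|e(\omega)|\le\eta\sqrt{\omega y}$. At $\omega=1$,
\begin{equation*}
y=2t-\ell-2e(1)\le2t-\ell+2\eta\sqrt{y}\le2t-\ell+2\eta^2+y/2\le2t+y/2 .
\end{equation*}
So $y\le4t$, and
\begin{equation}\label{eq:e}
|e(\omega)|\le2\eta\sqrt{t\omega}\qquad\text{on }\I .
\end{equation}
Dividing $e(1)-e(\omega)$ by $t\eta$, we find
\begin{equation}\label{eq:affine}
\Big|\frac{1-g(\omega)}{\eta}-\frac{\ell(1-\omega)}{t\eta}\Big|\le\frac4{\sqrt t}.
\end{equation}
Fix one $\omega<1$ in $\I$. The right side of \eqref{eq:affine} is bounded, so \eqref{eq:limit} shows that $1/(t\eta)$ is bounded. Hence $t\to\infty$, and the right side tends to zero. It follows that $1/(t\eta)$ has a limit $\lambda$, and that $u(\omega)=\lambda(1-\omega)$ throughout $\I$. Comparing power series gives $\lambda=-\vartheta_1\le\sqrt{3/2}$.

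By \eqref{eq:e} at $\omega=1$, $s/t\to1$. So $\mu=(s+\ell\tau)/t$ is eventually positive. By \eqref{eq:tau} and \eqref{eq:e}, uniformly on $\I$,
\begin{equation*}
\frac{|g/\mu-1|}{\sqrt{w}}\le\frac{|\ell(\omega-\tau)+e(\omega)|}{(s+\ell\tau)\sqrt\omega}\le\frac{\ell(1-\tau)+2\eta\sqrt t}{s+\ell\tau}=(1-\tau)\lambda\eta+o(\eta).
\end{equation*}
Lemma \ref{lem:gain} now gives $G\le1+2(1-\tau)^2\lambda\eta+o(\eta)$, and $2\lambda\le\sqrt6$.

\textit{Lower bound.} We use Theorem \ref{thm:t}, whose proof does not depend on the present one. For $\psi_T$, as $\omega\to0$,
\begin{align*}
v&=\E\Big[\frac{Z^2}{1+\omega Z^2}\Big]=1-3\omega+15\omega^2+O(\omega^3),\\
\frac m\omega&=\E\Big[\frac{Z^2}{(1+\omega Z^2)^2}\Big]=1-6\omega+45\omega^2+O(\omega^3),
\end{align*}
so $C=1+6\omega^2+O(\omega^3)$. The function $C$ is continuous, and it is strictly increasing by \eqref{eq:slope} below. Choose $\omax=\delta$ with $C(\delta)=\ell$. Then $\delta\sim\eta/\sqrt6$ and $L(\psi_T,\I)=\ell$.

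Fix $\rho\in(0,1)$ with $\rho\ge\tau$. Take $n=2$, $p=1$, $\bl{X}=(1,\sqrt\rho)^\top$, and variances $\rho^2\delta$ and $\delta$. Let $\langle\cdot\rangle$ denote the average over the two observations with weights proportional to $1$ and $\rho$. Then $\langle\omega\rangle=\rho\delta$ and $\langle\omega^2\rangle=\rho(1-\rho+\rho^2)\delta^2$, so
\begin{equation*}
G\ge\frac{\langle\omega\rangle\langle v\rangle^2}{\langle m\rangle}=1+6\Big(\frac{\langle\omega^2\rangle}{\langle\omega\rangle}-\langle\omega\rangle\Big)+O(\delta^2)=1+\sqrt6(1-\rho)^2\eta+o(\eta).
\end{equation*}
Take $\rho=\tau$ if $\kappa<\infty$. If $\kappa=\infty$, let $\rho\downarrow0$ after letting $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:test}}

\begin{proof}
Let $\psi$ be nonlinear. By Lemma \ref{lem:basic}, there are $\omega_1,\omega_2\in[1,4]$ with $v(\omega_1)\ne v(\omega_2)$. Proposition \ref{prop:line} with $\omega_3=S^2$ gives a constant $c_\psi>0$ such that
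\begin{equation}\label{eq:Lmv}
L_\psi(S)\ge c_\psi\,m(S^2)/v(S^2)\qquad(S\ge2),
\end{equation}
and this bound uses only the slope in the designs of that proposition. Define
\begin{equation*}
F(S)=S\,m(S^2)=\int\psi(r)^2\phi(r/S)\,dr .
\end{equation*}
Since $F$ is finite for every $S$, we may differentiate under the integral sign. With Jensen's inequality, this gives
\begin{equation*}
F'(S)=\E[Z^2\psi(SZ)^2]\ge\{\E[Z\psi(SZ)]\}^2=S^2v(S^2)^2 .
\end{equation*}
Therefore
\begin{equation*}
c_\psi^2\int_2^\infty\frac{dS}{L_\psi(S)^2}\le\int_2^\infty\frac{v(S^2)^2}{m(S^2)^2}\,dS\le\int_2^\infty\frac{F'(S)}{F(S)^2}\,dS\le\frac1{F(2)}<\infty .
\end{equation*}
So $L_\psi=O(\ell)$ implies \eqref{eq:test}. Since $L_\psi$ is non-decreasing, we also get $(S/2)L_\psi(S)^{-2}\le\int_{S/2}^SL_\psi^{-2}\to0$.

Conversely, assume \eqref{eq:test}. Set $\ell(u)=\ell(1)$ for $u<1$, and define $q(r)=\int_{r-1}^r\ell(u)^{-1}du$. This function is Lipschitz, non-increasing and constant on $[0,1]$, and
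\begin{equation*}
1/\ell(r)\le q(r)\le1/\ell(r-1)\le1 .
\end{equation*}
By \eqref{eq:test}, $J(\infty)<\infty$. The score $\psi_q$ is bounded, Lipschitz and nonlinear, and Lemma \ref{lem:examples} gives $L_{\psi_q}(S)\lesssim J(\infty)\,\ell(S)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:t}}

For $\xi>0$ define
\begin{equation*}
I_k=\int_0^\infty u^ke^{-\xi u-u^2/2}\,du\quad(k\ge0),\qquad \rho_k=I_k/I_{k-1}\quad(k\ge1).
\end{equation*}
Then $dI_k/d\xi=-I_{k+1}$, and integration by parts gives
\begin{equation}\label{eq:rec}
I_1+\xi I_0=1,\qquad \rho_k(\xi+\rho_{k+1})=k\quad(k\ge1).
\end{equation}
These are the classical recursions behind Laplace's continued fraction for Mills' ratio $I_0$.

\begin{lemma}\label{lem:ratio}
For all $k\ge1$ and $\xi>0$, $\ 1+1/(2k)\le\rho_{k+1}/\rho_k\le1+1/k$.
\end{lemma}

\begin{proof}
Let $U$ have density proportional to $u^{k-1}e^{-\xi u-u^2/2}$ on $(0,\infty)$. Its mean is $\rho_k$ and its variance is $\rho_k(\rho_{k+1}-\rho_k)$. Put $W=\xi U+U^2-k$. Integration by parts gives $\E[Wf(U)]=\E[Uf'(U)]$ for polynomials $f$. Hence $\E[W]=0$, $\E[WU]=\rho_k$, and
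\begin{equation*}
\E[W^2]=\E[\xi U+2U^2]\le2\E[\xi U+U^2]=2k .
\end{equation*}
As in the Cram\'er--Rao bound, the Cauchy--Schwarz inequality gives $\rho_k^2\le2k\rho_k(\rho_{k+1}-\rho_k)$, which is the lower bound. In particular $\rho_k$ increases with $k$. So $\rho_k/k=1/(\xi+\rho_{k+1})$ decreases with $k$, which is the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:t}]
Put $\ell=C(\omax)$. When $\bs{\Omega}=\omax\bl{I}_n$, \eqref{eq:sandwich} gives $\bs{\Sigma}_{\psi_T}=\ell\,\So$. It remains to find multipliers satisfying \eqref{eq:dual}.

Let $\xi=\omega^{-1/2}$. From $\xi/(\xi^2+z^2)=\int_0^\infty e^{-\xi u}\cos(uz)\,du$ we get $\E[\xi/(\xi^2+Z^2)]=I_0$. Hence $\E[Z^2/(\xi^2+Z^2)]=I_1$, and differentiation gives $\E[Z^2/(\xi^2+Z^2)^2]=I_2/(2\xi)$. Thus
\begin{equation*}
v=\xi^2I_1,\qquad m=\xi I_2/2,\qquad C=\frac{I_2}{2\xi I_1^2},
\end{equation*}
in agreement with Theorem 2 of \cite{bryan2024}. Define
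\begin{equation*}
P=\xi\rho_2=2-\rho_2\rho_3\in(0,2).
\end{equation*}
By \eqref{eq:rec}, $1/I_1=1+\xi/\rho_1=1+\xi^2+P$, so
\begin{equation}\label{eq:gP}
g(\omega)=1+(1+P)\omega .
\end{equation}

We next compare the rates at which $P$ and $C$ vary. Using \eqref{eq:rec},
\begin{align*}
\frac{d\log P}{d\log\xi}&=1+\xi\rho_2-\xi\rho_3=\rho_3(\rho_4-\rho_2)>0,\\
-\frac{d\log C}{d\log\xi}&=1+\xi\rho_3-2\xi\rho_2=\rho_3(2\rho_2-\rho_4)=\tfrac12\rho_2\rho_3\rho_4(\rho_5-\rho_3),
\end{align*}
where the last step uses $2/\rho_4-1/\rho_2=(\rho_5-\rho_3)/2$. Lemma \ref{lem:ratio} gives $\rho_4\le2\rho_2$ and $\rho_5\ge\frac{21}{16}\rho_3$. Therefore
\begin{equation}\label{eq:slope}
-\frac{d\log C}{d\log P}=\frac{\rho_2\rho_4(\rho_5-\rho_3)}{2(\rho_4-\rho_2)}\ge\rho_2(\rho_5-\rho_3)\ge\tfrac5{16}\rho_2\rho_3=\tfrac5{16}(2-P).
\end{equation}
In particular, as $\omega$ increases, $P$ decreases and $C$ strictly increases.

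Fix $\omega\le\omax$. Let $P_0\le P$ be the value of $P$ at $\omax$, and put $\theta=1-P_0/P\in[0,1)$. Integrating \eqref{eq:slope} and using $P-P_0=P\theta\le2\theta$,
\begin{equation*}
\log\frac{\ell}{C(\omega)}\ge\tfrac5{16}\Big\{2\log\frac P{P_0}-(P-P_0)\Big\}\ge\tfrac58\{-\log(1-\theta)-\theta\}\ge-\tfrac5{16}\log(1-\theta^2).
\end{equation*}
The last step discards the odd powers in the series for $-\log(1-\theta)-\theta$. Since $(1-\theta^2)^{5/16}\le1-\frac5{16}\theta^2$, we obtain
\begin{equation}\label{eq:Cgap}
1-C(\omega)/\ell\ge\tfrac5{16}\theta^2 .
\end{equation}
Lemma \ref{lem:ratio} also gives $2-P=\rho_2\rho_3\ge\frac54\rho_2^2$. Hence
\begin{equation*}
\frac{1+2\xi^2}{P^2}=\frac1{P^2}+\frac2{\rho_2^2}\ge\frac1{P^2}+\frac2{2-P}+\frac1{2(2-P)}\ge(3-2P)+2P+\frac14>\frac{16}5 .
\end{equation*}
Combining this with \eqref{eq:Cgap},
\begin{equation}\label{eq:final}
(P-P_0)^2=P^2\theta^2\le\{1-C(\omega)/\ell\}(1+2\xi^2).
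\end{equation}

Now take $s=t=\ell/(1+P_0)$. By \eqref{eq:gP}, $tg-s-\ell\omega=t\omega(P-P_0)$. Both $\ell\omega-w$ and $\ell\omega+2s$ are non-negative, and their product is
\begin{equation*}
t^2\omega^2\{1-C(\omega)/\ell\}(1+P_0)(1+P_0+2\xi^2).
\end{equation*}
Since $P_0>0$, \eqref{eq:final} implies \eqref{eq:dual}. Theorem \ref{thm:dual} gives $L(\psi_T,\I)\le\ell$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:huber}}

\begin{proof}
The boundedness of $C$ is part of Lemma \ref{lem:examples}. For $\psi_H$ and $S\ge1$ we have $m(S^2)\ge m(1)$ and $v(S^2)\le1/S$. So the bound \eqref{eq:Lmv} tends to infinity, and some design from Proposition \ref{prop:line} has a ratio of slope variances greater than $K$. Multiply its intercept column by $\lambda$. In both covariance matrices this divides the intercept variance by $\lambda^2$ and leaves the slope variance unchanged. For large $\lambda$ the ratio of traces therefore exceeds $K$.
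\end{proof}

\subsection{Proof of Proposition \ref{prop:orders}}

\begin{proof}
Here $\kappa=\infty$. For $\psi_H$, Lemma \ref{lem:examples} and Theorem \ref{thm:main} give $S^2\lesssim G\lesssim L^2\lesssim S^2$. For $\psi_T+S^{-1/2}\psi_H$ they give $S^3\lesssim G\lesssim L^6\lesssim S^3$.

For $\psi_T$, Lemma \ref{lem:examples} with $q\equiv0$ gives $L\lesssim S$ and $G\gtrsim S^3$. Since $r\psi_T(r)\le1$, we have $v(\omega)\le1/\omega$. By Lemma \ref{lem:basic}, $m(\omega)\ge m(1)/\sqrt\omega$ for $\omega\ge1$. Hence $L\ge C(S^2)\ge m(1)S$. Finally, \eqref{eq:gbounds} gives $1\le g\le1+3\omega$. So $(g-1)^2/w\le9$ for $\omega\le1$, and $(g-1)^2/w\le1/m(\omega)\le S/m(1)$ for $1\le\omega\le S^2$. Lemma \ref{lem:gain} with $\mu=1$ then gives $G\lesssim S^3$.
\end{proof}

\end{document}
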